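# Sharp adaptive estimation of splicing points in loss distributions of unknown smoothness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Actuarial loss distributions; Adaptive estimation; Exact constant; Optimal recovery; Splicing point

## Abstract

We estimate the point at which a loss density jumps, using $n$ i.i.d. losses from an interval on which the density is bounded away from zero and infinity and consists of two Hölder pieces of unknown order $s>0$ and radius $L$. We determine, with its exact constant, the smallest jump that can be located uniformly over this class. It is of order $(\ln n/n)^{s/(2s+1)}$. For jumps a fixed fraction below this boundary, no estimator is uniformly consistent, even when $s$ and $L$ are known. For jumps a fixed fraction above it, a single estimator that uses neither $s$ nor $L$ is asymptotically equivalent to a local Bayes estimator that knows both pieces. If the gap between the pieces is also nearly constant close to the jump, the estimator is locally asymptotically minimax under truncated quadratic loss and yields confidence intervals with asymptotically exact coverage. This includes every fixed jump, for which the convergence rate is $n$.

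## 1. Introduction

Composite models for insurance losses use one density for ordinary claims and another for large claims (e.g., Klugman et al., 2019). If the two densities disagree at the splicing point where they meet, that point can be estimated without a parametric model for either part. The task is hard when the jump is small relative to the amount of data, because a steep continuous stretch of the density can then be mistaken for a jump.

Funke and Hirukawa (2026a,b) estimate the splicing point by comparing two shifted asymmetric kernel estimates. The second paper, which is our starting point, first transforms the data to magnify the jump. For a fixed step added to a function with a Lipschitz third derivative, its Theorem 2 gives a normal limit at the rate $(n/b^{1/2})^{1/2}$, where $b$ is the smoothing parameter. This rate is $n^{2/3}$ for the $b$ used there, and it is polynomially slower than $n$ for every admissible $b$.

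A faster rate alone would not be new. Kernel estimators of density jumps were studied by Chu and Cheng (1996), and Gayraud (2002) obtained the minimax rate $n$ for non-vanishing jumps. In parametric models, the rate $n$ and the efficiency of Bayes estimators are classical (Chernoff and Rubin, 1956; Ibragimov and Has'minskii, 1981, Chapter V). Dachian and Yang (2015) treat shrinking jumps in an otherwise known Poisson intensity. Less is known about small jumps in an unknown function. Bibinger et al. (2017) find the order $(\ln n/n)^{s/(2s+1)}$ of the smallest detectable volatility jump, for known Hölder order $s\le1$ and with non-matching constants. For smooth Poisson intensities, Brandenberger et al. (2025) locate jumps of size $n^{-1/2+c}$ with error $n^{-2c+o(1)}$, in our normalization.

We obtain exact constants both for the smallest locatable jump and for the estimation error, and we attain them without knowing the smoothness. The density is assumed to consist of two Hölder pieces of any order $s>0$, bounded away from zero and infinity. Its derivatives may jump too. The results are as follows.

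1. There is a boundary $d_n^*$, given in (6), such that no estimator is uniformly consistent for jumps of size $(1-\epsilon)d_n^*$.
2. One estimator works for all jumps of size at least $(1+\epsilon)d_n^*$, for every fixed Hölder order and radius. It is then asymptotically equivalent to a local Bayes estimator that knows both pieces.
3. If the gap between the pieces is locally nearly constant, this estimator is efficient and gives asymptotically exact confidence intervals, for fixed and for shrinking jumps.

To our knowledge, neither the constant in $d_n^*$ for general $s$ nor its adaptive attainment has appeared before. Several ingredients are borrowed. Optimal recovery kernels produce exact constants in Donoho (1994), Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). Families of such kernels indexed by smoothness appear in Klemelä and Tsybakov (2001) and Rohde (2011). The preference for the narrowest significant window follows Baranowski et al. (2019). Refinement of a pilot estimate appears in Müller and Song (1997), and Bayes-type estimators with estimated nuisance functions appear in Ritov (1990) and Yu (2015). What has to be added is a scan that allows exactly enough for the bias caused by a continuous background of unknown smoothness.

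Section 2 defines the estimator, Section 3 states its large-sample properties, and Section 4 returns to the original loss scale. Section 5 concludes. All proofs are in Appendix A, where Proposition A.1 contains the adaptation argument.

The following notation is used. For $s>0$, $m=\lceil s\rceil-1$ and an interval $J$,
$$[g]_{s,J}:=\sup_{x\ne y\in J}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^{s-m}}.$$
The $L^2$ norm is $\|\cdot\|$, the length of $J$ is $|J|$, and $\mathbf 1\{\cdot\}$ is an indicator. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

## 2. Methodology

### 2.1. Setup and data transformation

Let the splicing point $t_0$ lie inside a prespecified compact interval $I_0$. Let $T$ be a known increasing map from $I_0$ onto $[0,1]$; the affine map suffices. We condition on the number $n$ of losses in $I_0$ and denote their transforms by $Y_1,\dots,Y_n$. Their density on $[0,1]$ is modeled as
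$$f(y)=g_-(y)\mathbf 1\{y<t\}+g_+(y)\mathbf 1\{y\ge t\},\qquad t=T(t_0).\tag{1}$$
Write
$$\Delta:=g_--g_+,\qquad d:=\Delta(t),\qquad \lambda:=\{g_-(t)+g_+(t)\}/2.$$
The local model of Funke and Hirukawa (2026b) has constant $\Delta$. We allow $f$ to depend on $n$, so the jump may shrink and $I_0$ may move into the tail.

### 2.2. Kernels

The kernels come from the best continuous imitation of a unit jump. For $\sigma>0$ and $1\le R\le\infty$, put
$$\mathcal H(\sigma,R):=\{g:[g]_{\sigma,[-R,R]}\le1\},$$
$$\mathcal J(\sigma,R):=\big\{a_-\mathbf 1\{z<0\}+a_+\mathbf 1\{z\ge0\}:\ a_\pm\in\mathcal H(\sigma,R),\ a_-(0)-a_+(0)=1\big\},$$
where $[-\infty,\infty]$ is read as $\mathbb R$. Define
$$A(\sigma,R):=\inf_{a\in\mathcal J(\sigma,R),\ g\in\mathcal H(\sigma,R)}\int_{-R}^R(a-g)^2,\qquad A_\sigma:=A(\sigma,\infty).\tag{2}$$
For a positive integer $R$, let $\psi$ be the minimizing difference $a-g$, extended by zero. Set
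$$\beta:=\sup_{g\in\mathcal H(\sigma,R)}\int\psi g,\qquad \phi(z):=\psi(z)-\frac1R\sum_{j=1}^R\psi(z+2jR).$$
These objects are well defined by Lemma A.1. Problem (2) is convex and does not involve the data. For $\sigma\le1$ its solution is
$$\psi(z)=-\tfrac12\operatorname{sgn}(z)\{1-(2+2^\sigma)|z|^\sigma\}_+,\qquad A(\sigma,R)=\frac{\sigma^2(2+2^\sigma)^{-1/\sigma}}{(\sigma+1)(2\sigma+1)},\tag{3}$$
with $\operatorname{sgn}(0)=1$.

### 2.3. Estimation procedure

For $n\ge16$, let $\ell:=\ln n$ and $R:=\lceil\ln\ell\rceil$. To a bandwidth $h$ we attach the index
$$\sigma(h):=\frac{\ell}{2\ln(1/h)}-\frac12-\frac1{\sqrt\ell},$$
which lies just below the $s$ solving $h=n^{-1/(2s+1)}$. At bandwidth $h$, the symbols $A,\beta,\psi,\phi$ refer to $(\sigma(h),R)$. Let $W(x,h):=[x-4R^2h,x+4R^2h]$. The grid $\mathcal G$ consists of all pairs $(x,h)$ with
$$x\in n^{-1}\mathbb Z,\qquad h\in\{e^{-j/R}:j=1,2,\dots\},\qquad 1/\ln R\le\sigma(h)\le R,\qquad W(x,h)\subset[0,1].$$

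**Step 1 (scan).** For $\Psi\in\{\psi,\phi\}$ and $(x,h)\in\mathcal G$, compute
$$S_\Psi:=\frac1{nh}\sum_{i=1}^n\Psi\Big(\frac{Y_i-x}h\Big),\qquad \hat f:=\frac1{2nh}\sum_{i=1}^n\mathbf 1\{|Y_i-x|\le h\},\qquad \theta:=\chi\Big\{\frac{2\hat f\ln(1/h)}{Anh}\Big\}^{1/2}.$$
Here $\chi=2$ if $\sigma(h)\le2/\ln R$, and $\chi=1$ otherwise. The factor 2 is needed only for almost sure convergence. The pair $(x,h)$ is *flagged* if $\hat f>0$,
$$|S_\psi|>\{\beta+(1+3/R)A\}\theta\qquad\text{and}\qquad|S_\phi|>(1+3/R)A\theta.\tag{4}$$
Let $(\tilde t,\tilde h)$ be the flagged pair with the smallest standardized width
$$q(x,h):=h\,\hat f^{\,-\ln(1/h)/\ell}.$$

**Step 2 (fit).** Put $w:=\tilde h/R$, $p:=\lceil\sigma(\tilde h)\rceil$ and $B_j:=[jw,(j+1)w)$. With $e_k$ the orthonormal Legendre polynomials on $[0,1]$, define on the whole line
$$\hat P_j(y):=\sum_{k=0}^p\hat c_{jk}\,e_k(y/w-j),\qquad \hat c_{jk}:=\frac1{nw}\sum_{i:Y_i\in B_j}e_k(Y_i/w-j).$$
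Among the $j$ for which $B_j$ meets $W(\tilde t,\tilde h)$, let $\hat\jmath$ maximize $\sup_{B_j}|\hat P_{j-1}-\hat P_{j+1}|$. Set
$$\hat g_-:=\hat P_{\hat\jmath-2},\qquad \hat g_+:=\hat P_{\hat\jmath+2},\qquad U:=[(\hat\jmath-2)w,(\hat\jmath+3)w].$$

**Step 3 (average).** Let $\hat\pi$ be the probability density on $U$ given by
$$\hat\pi(u)\propto\exp\Big\{\sum_{i:Y_i\in U,\ Y_i<u}\ln\frac{\hat g_-(Y_i)}{\hat g_+(Y_i)}-n\int_{U\cap(-\infty,u)}(\hat g_--\hat g_+)\Big\}.\tag{5}$$
The estimator is $\hat t:=\int u\hat\pi(u)\,du$. The confidence interval $CI_\alpha$ runs from the $\alpha/2$ quantile to the $1-\alpha/2$ quantile of $\hat\pi$.

Ties are broken by any fixed rule. If no pair is flagged, take $\hat\pi$ uniform on $[0,1]$. If $\hat g_\pm$ are not both positive on $U$, take it uniform on $U$.

## 3. Large-sample properties

### 3.1. Regularity conditions

**Assumption 1.** $Y_1,\dots,Y_n$ are i.i.d. with density (1), which may depend on $n$.

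**Assumption 2.** For fixed $s,L>0$ and $M>2$, we have $[g_\pm]_{s,[0,1]}\le L$, $1/M\le g_\pm\le M$ and $t\in[1/M,1-1/M]$.

**Assumption 3.** For a fixed $\epsilon>0$ and all large $n$, $|d|\ge(1+\epsilon)d_n^*$, where
$$d_n^*:=L^{1/(2s+1)}\Big\{\frac{2\lambda\ln n}{(2s+1)A_s\,n}\Big\}^{s/(2s+1)}.\tag{6}$$

**Assumption 4.** For every $K>0$, $\sup_{|y-t|\le K/(nd^2)}|\Delta(y)/d-1|\to0$.

The estimator uses none of $s,L,M,\epsilon$. Since the sequence of densities is arbitrary, statements in probability under Assumptions 1–3 are uniform over the class for each fixed $(s,L,M,\epsilon)$. As an example, (3) gives $A_1=1/24$, so $d_n^*=(16L\lambda\ln n/n)^{1/3}$ when $s=1$.

Assumption 4 is needed only in Theorem 4. Given Assumptions 2 and 3, it holds in each of the following cases:

- $\Delta$ is constant;
- $s\le1$, because the supremum is $O\{(n|d|^{2+1/s})^{-s}\}=O(\ell^{-s})$;
- $s>1$ and $n|d|^3\to\infty$, because $\Delta$ is then uniformly Lipschitz.

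In particular, it holds for every fixed nonzero jump.

### 3.2. Consistency, sharp adaptation and efficiency

**Theorem 1 (Strong Consistency).** *Let $Y_1,Y_2,\dots$ be i.i.d. from a fixed density (1) that satisfies Assumption 2 and has $d\ne0$. Then $|\hat t-t|\le n^{-1+o(1)}$ almost surely.*

Our benchmark is the parametric family in which only the splicing point is unknown:
$$f_u(y):=\frac{g_-(y)\mathbf 1\{y<u\}+g_+(y)\mathbf 1\{y\ge u\}}{1+\int_t^u\Delta}.$$
Let $\mu(\tau):=\sup\{|\Delta(y)|:y\in[0,1],\ |y-t|\le\tau\}$, and let $r$ solve $nr\mu^2(r)=1$. This is the local scale of the family, and $r\le1/(nd^2)$. Let $\pi^\circ$ be the probability density proportional to $\prod_if_u(Y_i)\,\mathbf 1\{|u-t|\le Rr\}$. Its mean $t^\circ$ is the local Bayes estimator with both pieces known.

**Theorem 2 (Sharp Adaptation).** *Under Assumptions 1–3,*
$$\int\Big(1+\frac{|u-t|}r\Big)|\hat\pi(u)-\pi^\circ(u)|\,du\xrightarrow{p}0.$$
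*Moreover, $\hat t-t^\circ=o_p(r)$ and $\hat t-t=O_p(r)=O_p\{1/(nd^2)\}$.*

The constant in Assumption 3 cannot be lowered for any $s$.

**Theorem 3 (Lower Bound).** *Fix $s,L>0$, $M>2$ and $\epsilon\in(0,1)$. Let $f_0$ be a density on $[0,1]$ with $[f_0]_{s,[0,1]}<L$ and $1/M<f_0<M$ that is constant on a nondegenerate interval $I\subset[1/M,1-1/M]$; for example, $f_0\equiv1$. For large $n$ there are finite families $\mathcal F_n$ of densities (1) that satisfy Assumption 2, converge uniformly to $f_0$, and have $t\in I$ and $d=\{1-\epsilon+o(1)\}d_n^*$, such that for every $\tau>0$,*
$$\limsup_{n\to\infty}\ \sup_{\check t}\ \min_{f\in\mathcal F_n}P_f(|\check t-t|\le\tau)\le\frac{2\tau}{|I|}.$$
*The supremum is over all estimators, including those that use $s$, $L$ and $f_0$.*

For the limit distribution, suppose that $g_\pm(t)\to\lambda_\pm$. If $\lambda_-\ne\lambda_+$, set
$$\kappa:=1/n,\qquad Z(z):=\exp\{\Pi(z)\ln(\lambda_-/\lambda_+)-(\lambda_--\lambda_+)z\}.$$
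Here $\Pi$ counts the points of a Poisson process with intensity $\lambda_-$ on $(-\infty,0)$ and $\lambda_+$ on $[0,\infty)$. It equals the number of points in $[0,z)$ for $z\ge0$, and minus the number in $[z,0)$ for $z<0$. If $\lambda_-=\lambda_+$, set
$$\kappa:=\lambda/(nd^2),\qquad Z(z):=\exp\{\mathbb B(z)-|z|/2\},$$
where $\mathbb B$ is a two-sided standard Brownian motion. In both cases let $\zeta:=\int zZ(z)\,dz\big/\int Z(z)\,dz$, and define the local risk
$$\mathcal R_{n,K}(\check t):=\sup_{|u-t|\le K\kappa}E_{f_u}\big[\{(\check t-u)/\kappa\}^2\wedge4K^2\big].$$

**Theorem 4 (Limit Distribution and Efficiency).** *Under Assumptions 1–4, $P(t\in CI_\alpha)\to1-\alpha$ for every $\alpha\in(0,1)$. If also $g_\pm(t)\to\lambda_\pm$, then $(\hat t-t)/\kappa\xrightarrow{d}\zeta$ and*
$$\lim_{K\to\infty}\lim_{n\to\infty}\mathcal R_{n,K}(\hat t)=E\zeta^2\le\liminf_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\check t}\mathcal R_{n,K}(\check t).$$
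*The infimum includes estimators that use $g_-$ and $g_+$.*

The two limits are those of the parametric theory, where $E\zeta^2$ is known to be finite (Ibragimov and Has'minskii, 1981; Dachian and Yang, 2015). In the Brownian case $E\zeta^2\approx19.2$, compared with 26 for the maximizer of $Z$ (Rubin and Song, 1995). This is the reason for averaging in Step 3.

**Remark 1.** The bandwidth needed to find a critical jump is of order $(\ln n/n)^{1/(2s+1)}$, so it identifies $s$ and hence the right kernel. At smaller standardized widths, the continuous background cannot produce a flag. Such flags can occur at larger widths, but they are not selected. The second inequality in (4) is needed because a kernel with $\sigma(h)\le k<s$ need not annihilate polynomials of degree $k$, and could therefore react to a large $k$th derivative. The kernel $\phi$ removes this term at negligible cost in variance.

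## 4. Implications for loss data

**Corollary 1.** *Let $X_1,X_2,\dots$ be i.i.d. with a fixed density $f_X$ that has a nonzero jump at an interior point $t_0$ of $I_0$. On $I_0$, let $f_X$ be bounded away from zero and Hölder continuous of some positive order on each side of $t_0$. Let $T$ have a positive Lipschitz derivative on $I_0$. Compute $\hat t_0:=T^{-1}\{(\hat t\vee0)\wedge1\}$ from the first $n_X$ losses. Then*
$$|\hat t_0-t_0|\le n_X^{-1+o(1)}\quad\text{almost surely},\qquad n_X(\hat t_0-t_0)\xrightarrow{d}\zeta,$$
*where $\zeta$ is built from $\lambda_-=f_X(t_0^-)$ and $\lambda_+=f_X(t_0^+)$.*

Apart from positivity, which we add, these conditions on $f_X$ are weaker than those of Funke and Hirukawa (2026b). The limit does not depend on $T$, so magnifying the jump brings no first-order gain once the estimator is efficient.

For a splicing point far in the tail, Theorems 2–4 apply to the conditional distribution on $I_0$. The relevant sample size in (6), including inside the logarithm, is then the number of losses in $I_0$.

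## 5. Conclusion

For densities made of two Hölder pieces that are bounded away from zero and infinity, (6) is the exact boundary for locating a jump. One estimator attains it at every fixed smoothness order and radius, and above it that estimator performs as if both pieces were known.

The results are asymptotic. The sequence $R$ grows very slowly, we report no numerical study, and we claim no advantage at small sample sizes. We also do not treat the case $|d|/d_n^*\to1$, and we do not claim that the constant is sharp in the submodel with constant $\Delta$.

## Appendix A. Proofs

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and depend only on fixed quantities such as $s,L,M,\epsilon$. Every fixed power of $R$ is $o(\ell^c)$.

### A.1. The kernels

Let $0<\sigma\le s$ and let $J$ be an interval of length $\tau$. Taylor's formula and the equivalence of norms on polynomials of bounded degree give
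$$\tau^j\sup_J|v^{(j)}|\le C\Big\{\Big(\frac1\tau\int_Jv^2\Big)^{1/2}+\tau^\sigma[v]_{\sigma,J}\Big\},\qquad0\le j<\sigma.\tag{A.1}$$
Hence Assumption 2 implies $[g_\pm]_{\sigma,[0,1]}\le C$ for all $\sigma\le s$. If $\lceil\sigma\rceil=\lceil s\rceil$, then also
$$[g(x+h\,\cdot)]_{\sigma,J}\le\tau^{s-\sigma}h^s[g]_{s,x+hJ}.\tag{A.2}$$

**Lemma A.1.** *Let $0<\sigma\le s$, let $R\ge2$ be an integer, and write $A=A(\sigma,R)$.*

*(i) The minimizing difference $\psi$ exists and is unique. We have $0\le\beta<\infty$ and $\int\psi a\ge A+\beta$ for all $a\in\mathcal J(\sigma,R)$. The kernel $\phi$ annihilates polynomials of degree at most $\lceil\sigma\rceil$, and $\|\phi\|^2=(1+1/R)A$.*

*(ii) Formula (3) holds for $\sigma\le1$, including with $R=\infty$. Both kernels are bounded by $C$ and have $L^1$ norm and total variation at most $CR$. Moreover, $A\le C$ and $0<A_s<\infty$. If $\sigma\ge1/\ln R$, then $A\ge cR^{-2}$.*

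*(iii) If $R\to\infty$ and $(s-\sigma)\ln R\to0$, then $A\to A_s$.*

**Proof.** Take $g=a_+=0$. Take for $a_-$ a smooth compactly supported function with values in $[0,1]$ and $a_-(0)=1$, whose derivatives of orders $1,\dots,\lceil s\rceil$ are bounded by $1/2$. This triple is feasible for all $\sigma\le s$, so $A\le C$ and $A_s<\infty$.

(i) Let $m=\lceil\sigma\rceil-1$, and consider feasible triples $(g,a_-,a_+)$ for which $v=a-g$ has bounded norm. Subtract from all three functions the degree-$m$ Taylor polynomial of $g$ at zero. This leaves $v$ unchanged. By (A.1), applied to $v$ on each side of zero, all derivatives of the three functions at zero up to order $m$ are then bounded. The Arzelà–Ascoli theorem gives a subsequence converging in $C^m$ to a feasible triple. Thus the infimum is attained.

The set of differences is convex. Therefore $\psi$ is unique and $\int\psi(a-g)\ge\|\psi\|^2=A$ for all feasible $a$ and $g$. Taking the supremum over $g$ gives the assertions about $\beta$.

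Since $\mathcal H(\sigma,R)$ contains all polynomials of degree at most $m$ and $\beta<\infty$, the kernel $\psi$ annihilates them. Translating a polynomial of degree $m+1$ changes it by one of degree at most $m$, so $\phi$ annihilates degree $m+1$ as well. The translates that make up $\phi$ have essentially disjoint supports, which gives its norm.

(ii) Let $\sigma\le1$ and $z_0=(2+2^\sigma)^{-1/\sigma}$. Every feasible $v$ satisfies $v(-z)-v(z)\ge1-(2+2^\sigma)z^\sigma$ for $0<z\le z_0$. Hence
$$\int v^2\ge\frac12\int_0^{z_0}\{1-(z/z_0)^\sigma\}^2dz=\frac{\sigma^2z_0}{(\sigma+1)(2\sigma+1)}.$$
With $G(z)=(|z|\wedge z_0)^\sigma$, equality holds for the feasible triple
$$a_-=\tfrac12-G,\qquad a_+=-\tfrac12+G,\qquad g=-2^{\sigma-1}\operatorname{sgn}(z)\,G.$$
This proves (3). If $\sigma\ge1/\ln R$, it gives $A\ge\sigma^24^{-1/\sigma}/6\ge cR^{-2}$.

For $\sigma>1$, (A.1) on unit intervals bounds $\psi$ and $\psi'$ on each side of zero. Since $\psi$ jumps by one, $A\ge c$. The bounds on both kernels follow in either case. Finally, $A_s\ge A(s,2)>0$.

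(iii) Eventually $\lceil\sigma\rceil=\lceil s\rceil$. Apply the compactness argument of (i) to the minimizing triples on every compact interval. Any subsequence has a further subsequence converging to a triple feasible for $(s,\infty)$. Fatou's lemma gives $\liminf A\ge A_s$.

Conversely, put $h=(2R)^{-(s-\sigma)/s}$, which tends to one. By (A.2), the substitution $z\mapsto hz$ turns any triple feasible for $(s,\infty)$ into one feasible for $(\sigma,R)$. Hence $A\le A_s/h$. ∎

### A.2. The scan

The grid contains at most $R\ell$ bandwidths. They satisfy $\ln(1/h)\ge\ell/(2R+3)$ and $\ln(nh)\ge\ell/\ln R$. Thus every fixed positive power of $h$ or of $1/(nh)$ is eventually smaller than every fixed power of $1/\ell$. If $\sigma(h)\le s$, then $\ln(1/h)\ge c\ell$. Since $(nh)^{-1/2}=h^{\sigma(h)+1/\sqrt\ell}$, we also have
$$h^{s\wedge(k+1)}\le(nh)^{-1/2}\qquad\text{whenever }k=\lceil\sigma(h)\rceil<s.\tag{A.3}$$
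Write $f^*=\sup_{W(x,h)}f$, and consider the inequalities
$$|S_\Psi-ES_\Psi|\le\Big(1+\frac1R\Big)\chi\|\Psi\|\Big\{\frac{2f^*\ln(1/h)}{nh}\Big\}^{1/2},\qquad\Psi\in\{\psi,\phi\}.\tag{A.4}$$

**Lemma A.2.** *Let Assumptions 1 and 2 hold.*

*(i) With probability $1-O(n^{-2})$, $|\hat f-E\hat f|\le1/\ell$ on all of $\mathcal G$, and (A.4) holds at all pairs with $\chi=2$.*

*(ii) With probability tending to one, (A.4) holds at all pairs with $\sigma(h)\le s$.*

**Proof.** We use Bernstein's inequality. A sum of independent centered variables, bounded by $C$ and with total variance at most $V$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2V+Cy)\}$.

The bound for $\hat f$ therefore fails at a given pair with probability at most $2\exp(-cnh/\ell^2)$. For $nhS_\Psi$ with $\sigma(h)\le s$, take
$$V=nhf^*\|\Psi\|^2,\qquad y=\{1+1/(2R)\}\chi\{2V\ln(1/h)\}^{1/2}.$$
Then $y/V=o(R^{-2})$. So (A.4), with $1/(2R)$ in place of $1/R$, fails at a given pair with probability at most $4h^{\chi^2(1+1/R)}$. When $\chi=2$, we have $h=n^{-1+o(1)}$. A union bound over at most $nR\ell$ pairs proves (i).

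For (ii), apply the same bound at the points $x'\in(h/\ell)\mathbb Z\cap[0,1]$, with $f^*$ replaced by the supremum of $f$ on $[x'-3R^2h,x'+3R^2h]$. The total failure probability is at most
$$\sum_hC\ell h^{1/R}\le CR\ell^2e^{-c\ell/R}\to0.$$
Each grid point $x$ has such an $x'$ within distance $h/\ell$, and the interval around $x'$ lies in $W(x,h)$. By Lemma A.1(ii), $\|\Psi(\cdot+z)-\Psi\|^2\le CR/\ell$ for $|z|\le1/\ell$. Bernstein's inequality then shows that the centered statistics at $x$ and $x'$ differ by at most $C\{R/(nh)\}^{1/2}$, except with probability $n^{-3}$. This difference is smaller than the unused margin in (A.4), which is at least $cR^{-2}\{\ell/(nh)\}^{1/2}$. A further union bound proves (ii). ∎

On the event in (i), both $\hat f$ and $q(x,h)/h$ lie in $[1/(2M),2M]$ throughout $\mathcal G$.

**Lemma A.3.** *Let Assumptions 1 and 2 hold. Suppose that a pair $(x,h)\in\mathcal G$ satisfies $|\hat f-E\hat f|\le1/\ell$, (A.4) and*
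$$\sigma(h)\le s,\qquad Lh^s(2R)^{s-\sigma(h)}\le\theta.\tag{A.5}$$
*If it is flagged, then $t\in W(x,h)$ and $nh\,\mu^2(8R^2h)>\ell^{1/2}$.*

**Proof.** Suppose that the conclusion fails. Then one of the functions $g=g_\pm$ satisfies
$$\sup_{W(x,h)}|f-g|\le\ell^{1/4}(nh)^{-1/2}.$$
The oscillation of $f$ on $W(x,h)$ is therefore $o(1/R)$, and $f^*/\hat f=1+o(1/R)$. Since $\|\Psi\|^2\le(1+1/R)A$, (A.4) gives $|S_\Psi-ES_\Psi|\le(1+2/R)A\theta$ for both kernels.

Next, $A\theta\ge cR^{-1}\{\ell/(nh)\}^{1/2}$. Replacing $f$ by $g$ in $ES_\Psi=\int\Psi(z)f(x+hz)\,dz$ changes it by at most $CR\ell^{1/4}(nh)^{-1/2}=o(A\theta/R)$.

If $\lceil\sigma(h)\rceil=\lceil s\rceil$, then (A.2) and (A.5) give $\pm g(x+h\,\cdot)/\theta\in\mathcal H(\sigma(h),R)$. Hence $|\int\psi(z)g(x+hz)\,dz|\le\beta\theta$, and the first inequality in (4) fails.

Otherwise $k=\lceil\sigma(h)\rceil<s$. On $W(x,h)$, the function $g$ is within $C(R^2h)^{s\wedge(k+1)}$ of a polynomial of degree $k$. Lemma A.1 and (A.3) give
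$$\Big|\int\phi(z)g(x+hz)\,dz\Big|\le R^C(nh)^{-1/2}=o(A\theta/R),$$
so the second inequality in (4) fails. ∎

**Proposition A.1.** *Under Assumptions 1–3, with probability tending to one some pair is flagged, and*
$$|\tilde t-t|\le4R^2\tilde h,\qquad\tilde h^s\le C|d|,\qquad\sigma(\tilde h)\le s,\qquad n\tilde h\,\mu^2(8R^2\tilde h)>\ell^{1/2}.$$

**Proof.** Work on the events of Lemma A.2. Put
$$q^*=\Big\{\frac{2\ell}{(2s+1)A_sL^2n}\Big\}^{1/(2s+1)},\qquad h^*=\lambda^{1/(2s+1)}q^*,$$
so that $d_n^*=L(h^*)^s$. Fix $\eta\in(0,1/4)$ with $(1-2\eta)^{-1/2}<1+\epsilon/2$.

*Every pair with $q\le(1-\eta)q^*$ satisfies (A.5).* Such a pair has $h\le2Mq^*$. Uniformly over $q^*/\ell\le h\le2Mq^*$,
$$\ln(1/h)=\frac{\ell}{2s+1}+O(\ln\ell),\qquad\sigma(h)=s-\frac{1+o(1)}{\sqrt\ell}.$$
In this range $\chi=1$, $\lceil\sigma(h)\rceil=\lceil s\rceil$ and $(2R)^{s-\sigma(h)}\to1$. Also $A\to A_s$ by Lemma A.1(iii). Consequently
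$$\Big(\frac{Lh^s}\theta\Big)^2=\frac{L^2Anh^{2s+1}}{2\hat f\ln(1/h)}=\{1+o(1)\}\Big(\frac q{q^*}\Big)^{2s+1},\tag{A.6}$$
which gives (A.5). For $h<q^*/\ell$, monotonicity gives $\sigma(h)<s$, and $(Lh^s/\theta)^2\le C(h/q^*)^{2s+1}\le C/\ell$. So (A.5) holds there too.

*Some pair with $q\le(1-\eta)q^*$ is flagged.* Choose a nonrandom $(x_0,h_0)\in\mathcal G$ with $|x_0-t|\le1/n$ and $h_0=\{1-2\eta+o(1)\}h^*$. At this pair $\hat f=\lambda+o(1)$, so $q=\{1-2\eta+o(1)\}q^*$. By (A.6),
$$\theta=\{(1-2\eta)^{-1/2}+o(1)\}d_n^*\le(1+\epsilon/2)d_n^*.$$

Since $Lh_0^s(2R)^{s-\sigma(h_0)}\le|d|$, (A.2) shows that $f(t+h_0\,\cdot)/d\in\mathcal J(\sigma(h_0),R)$. It also shows that $g_-\{t+h_0(\cdot-2jR)\}/d\in\mathcal H(\sigma(h_0),R)$ for $1\le j\le R$. Lemma A.1(i) yields
$$\frac1d\int\psi(z)f(t+h_0z)\,dz\ge A+\beta,\qquad\frac1d\int\phi(z)f(t+h_0z)\,dz\ge A.\tag{A.7}$$

Moving the center from $t$ to $x_0$ changes the integrals by $O\{R/(nh_0)\}$. By Chebyshev's inequality, the stochastic errors at this single pair are $O_p\{(nh_0)^{-1/2}\}$. Both terms are $o_p(d_n^*)$. Because $|d|\ge(1+\epsilon)d_n^*$ and $A\to A_s>0$, both inequalities in (4) hold with probability tending to one.

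The selected pair therefore has $q\le(1-\eta)q^*$. It satisfies (A.5) and $\tilde h^s\le(2Mq^*)^s\le C|d|$. Lemma A.3 gives the remaining assertions. ∎

**Proof of Theorem 1.** By the Borel–Cantelli lemma, the event in Lemma A.2(i) almost surely occurs for all large $n$. Work on this event. Let $h_1=n^{-1+o(1)}$ be the smallest bandwidth, and take a grid point $x_0$ with $|x_0-t|\le1/n$.

Apply (A.2) with $s\wedge1$ in place of $s$. On the relevant intervals of length $2R$, the order-$\sigma(h_1)$ seminorms of $g_\pm(t+h_1\,\cdot)$ are at most $CRh_1^{s\wedge1}\le|d|$. Hence (A.7) holds at $h_1$. The value $\theta$, the bound in (A.4) and the effect of moving from $t$ to $x_0$ are all $o(R^{-2})$, while $A\ge cR^{-2}$. So $(x_0,h_1)$ is flagged, and $\tilde h\le4M^2h_1$.

All pairs with $h\le4M^2h_1$ have $\chi=2$. They satisfy (A.5), because $\theta\ge n^{-o(1)}$ there. Lemma A.3 gives $|\tilde t-t|\le4R^2\tilde h$. Since $\hat t\in U$, we obtain $|\hat t-t|\le CR^2h_1$. ∎

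### A.3. The refinement

Write $Q(\tau):=n\tau\mu^2(\tau)$. Then $Q(r)=1$, and $Q(\tau)\ge\tau/r$ for $\tau\ge r$.

**Lemma A.4.** *Under Assumption 2 there is $c_0>0$ such that, for $0<\tau\le c_0|d|^{1/s}$, every interval $J\ni t$ of length $\tau$ and every $K\ge1$,*
$$\int_J\Delta^2\ge c\tau\mu^2(\tau),\qquad\mu(K\tau)\le CK^s\mu(\tau).$$

**Proof.** For small $c_0$ we have $J\subset[0,1]$. Taylor's formula at $t$ and (A.1) give
$$\mu(K\tau)\le CK^s\Big\{\Big(\frac1\tau\int_J\Delta^2\Big)^{1/2}+\tau^s\Big\}.$$
Now $\tau^s\le c_0^s|d|\le c_0^s\mu(\tau)$, which proves the second inequality. For $K=1$ and small $c_0$, the term $\tau^s$ can be absorbed into the left side, which proves the first. ∎

**Proposition A.2.** *Under Assumptions 1–3, with probability tending to one,*
$$\ell^cr\le w\le C|d|^{1/s}/R,\qquad[t-w,t+w]\subset U\subset[t-4w,t+4w],\qquad\sup_U|\hat g_\pm-g_\pm|\le CR^{-s}\mu(r).$$

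**Proof.** Work on the event of Proposition A.1, which gives the upper bound on $w$ and $p\le\lceil s\rceil$. By Lemma A.4,
$$\ell^{1/2}<nRw\,\mu^2(8R^3w)\le CR^{1+6s}Q(w).$$
So $Q(w)\ge\ell^{1/3}$ and $w>r$. The same lemma gives $Q(w)\le C(w/r)^{2s+1}$, whence $w\ge\ell^cr$.

Consider all grid bandwidths $h$, all cells of width $w=h/R$ within $9R^2h$ of $t$, and all $k\le\lceil s\rceil$. These give $O(R^4\ell)$ coefficients $\hat c_{jk}$. By Bernstein's inequality, each differs from its mean by more than $R(nw)^{-1/2}$ with probability at most $2e^{-cR^2}$. Since $R\ge\ln\ell$, with probability tending to one none does. This covers every coefficient used in Step 2, whatever the value of $\tilde h$.

With its coefficients replaced by their means, $\hat P_j$ is the $L^2(B_j)$ projection of $f$ onto polynomials of degree at most $p$. Suppose $B_j$ lies on one side of $t$. Within distance $5w$ of $B_j$, the polynomial $\hat P_j$ then differs from the corresponding $g_\pm$ by at most
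$$C\{R(nw)^{-1/2}+w^{s\wedge(p+1)}\}\le C\{R(nw)^{-1/2}+w^s\}\le CR^{-s}\mu(r).$$
The first inequality uses (A.3). The second uses $(nw)^{-1/2}=(r/w)^{1/2}\mu(r)$ and $w^s\le CR^{-s}|d|$.

Let $t\in B_{j_0}$. The criterion in Step 2 is at least $c\mu(w)-CR^{-s}\mu(r)$ at $j_0$, by Lemma A.4. It is at most $CR^{-s}\mu(r)$ when $|j-j_0|\ge2$. Thus $|\hat\jmath-j_0|\le1$, so $B_{\hat\jmath-2}$ lies to the left of $t$ and $B_{\hat\jmath+2}$ to the right. The remaining assertions follow. ∎

**Proof of Theorem 2.** Let $N=\sum_i\delta_{Y_i}$ and $d\nu=dN-nf\,dy$. The integral $\int_t^u$ is over $[t,u)$ if $u\ge t$, and is minus the integral over $[u,t)$ otherwise.

For nonrandom bounded $\varphi$, the products of $\varphi$ with indicators of intervals form a VC-subgraph class of bounded index. For such a class, the expected supremum of the empirical process is at most a constant times the $L^2(P)$ norm of the envelope (van der Vaart and Wellner, 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1). Thus
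$$E\sup_{|u-t|\le\tau}\Big|\int_t^u\varphi\,d\nu\Big|\le C\Big(n\int_{t-\tau}^{t+\tau}\varphi^2f\Big)^{1/2}.\tag{A.8}$$

Choose a nonrandom $\tau_n=C|d|^{1/s}/R$ such that $U\subset J_n:=[t-\tau_n,t+\tau_n]$ on the event of Proposition A.2. Note that $\tau_n\to0$ and that Lemma A.4 applies to all $\tau\le\tau_n$. Let $\bar g_\pm$ be the Taylor polynomials of $g_\pm$ at $t$ of degree $\lceil s\rceil-1$. On $J_n$ we have $|\bar g_\pm-g_\pm|\le CR^{-s}\mu(r)$. Put
$$\rho=\ln(g_-/g_+),\qquad\bar\rho=\ln(\bar g_-/\bar g_+),\qquad\hat\rho=\ln(\hat g_-/\hat g_+),\qquad Q_u=Q(|u-t|\vee r).$$

*Stochastic terms.* The nonrandom functions $\varphi_1=\rho$, $\varphi_2\equiv\mu(r)$ and $\varphi_3=R^s(\bar\rho-\rho)$, restricted to $J_n$, satisfy $|\varphi_i(y)|\le C\mu(|y-t|\vee r)$. Define
$$\xi:=1+\max_{i\le3}\ \sup_{u\in J_n}Q_u^{-3/4}\Big|\int_t^u\varphi_i\,d\nu\Big|.$$
Apply (A.8) with $\tau=2^kr$, $k\ge0$. On the $k$th dyadic shell, Lemma A.4 gives $Q_u\ge cQ(2^kr)$. Therefore
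$$E\xi\le1+C\sum_{k\ge0}Q(2^kr)^{-1/4}\le1+C\sum_{k\ge0}2^{-k/4},$$
and $\xi=O_p(1)$.

*The likelihood with known pieces.* Let $\Lambda(u)=\sum_i\ln\{f_u(Y_i)/f(Y_i)\}$. For $u\in J_n$,
$$\Lambda(u)=\int_t^u\rho\,dN-n\ln\Big(1+\int_t^u\Delta\Big)=\int_t^u\rho\,d\nu+n\int_t^u(f\rho-\Delta)+O(\tau_nQ_u).\tag{A.9}$$
By Taylor's formula, $\operatorname{sgn}(y-t)(f\rho-\Delta)(y)$ lies between $-C\Delta^2(y)$ and $-c\Delta^2(y)$. Combining this with Lemma A.4 and Young's inequality for the term $\xi Q_u^{3/4}$ gives
$$-C\xi Q_u\le\Lambda(u)\le C\xi^4-cQ_u,\qquad u\in J_n.\tag{A.10}$$

*The effect of estimating the pieces.* Work on the event of Proposition A.2. Then $\hat g_\pm\ge1/(2M)$ on $U$, and $\hat\pi\propto e^{\hat\Lambda}$ on $U$, where
$$\hat\Lambda(u)=\int_t^u\hat\rho\,d\nu+n\int_t^u\{f\hat\rho-(\hat g_--\hat g_+)\}.$$
For either choice of sign,
$$f\ln(\hat g_\pm/g_\pm)-(\hat g_\pm-g_\pm)=(\hat g_\pm-g_\pm)(f/g_\pm-1)+O\{(\hat g_\pm-g_\pm)^2\}.$$
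Since $|f-g_\pm|\le|\Delta|$, the Lebesgue integrals in $\hat\Lambda$ and in the last expression of (A.9) differ by at most $CR^{-s}Q_u$.

For the integrals against $\nu$, write $\hat\rho-\rho=(\hat\rho-\bar\rho)+R^{-s}\varphi_3$. The function $\hat\rho-\bar\rho$ is the logarithm of a rational function of bounded degree, so it has a bounded number of monotone pieces. Its supremum and total variation on $U$ are thus at most $CR^{-s}\mu(r)$. Integration by parts and the bound for $\varphi_2$ control its integral. Together with the bound for $\varphi_3$, this gives $|\int_t^u(\hat\rho-\rho)\,d\nu|\le CR^{-s}\xi Q_u^{3/4}$. The argument is pathwise, so it allows $\hat g_\pm$ to depend on the same data. Altogether,
$$|\hat\Lambda(u)-\Lambda(u)|\le C(R^{-s}+\tau_n)\,\xi Q_u,\qquad u\in U.\tag{A.11}$$

*Normalization.* Since $Q_u\ge|u-t|/r$, (A.10) and (A.11) imply, uniformly on $U$,
$$e^{\Lambda(u)}\le O_p(1)e^{-c|u-t|/r},\qquad|e^{\hat\Lambda(u)}-e^{\Lambda(u)}|\le o_p(1)e^{-c|u-t|/r}.$$
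Also $U\supset[t-Rr,t+Rr]$. Hence
$$\int\Big(1+\frac{|u-t|}r\Big)\big|e^{\hat\Lambda(u)}\mathbf 1\{u\in U\}-e^{\Lambda(u)}\mathbf 1\{|u-t|\le Rr\}\big|\,du=o_p(r),$$
and the weighted integral of each term separately is $O_p(r)$. Finally, $\int_{t-r}^{t+r}e^\Lambda\ge re^{-C\xi}$ by (A.10). Dividing by the normalizing constants proves all three assertions. ∎

### A.4. The lower bound

In this subsection, $m=\lceil s\rceil-1$.

**Lemma A.5.** *For every $\eta>0$ there are compactly supported functions $g,a_-,a_+$, with seminorms $[\cdot]_{s,\mathbb R}$ at most $1+\eta$ and $a_-(0)-a_+(0)=1$, such that $v=a_-\mathbf 1\{z<0\}+a_+\mathbf 1\{z\ge0\}-g$ satisfies*
$$\int g=\int v=0,\qquad\int v^2\le A_s+\eta.$$

**Proof.** Start from a triple feasible for $(s,\infty)$ with $\int v^2<A_s+\eta/2$. By (A.1), $\limsup_{|z|\to\infty}|v^{(j)}(z)|\le C\tau^{s-j}$ for all $\tau>0$ and $j\le m$. So these derivatives tend to zero. We modify the triple in three steps.

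First, beyond $K$ and beyond $-K$, replace each function by its degree-$m$ Taylor polynomial at that endpoint. This does not increase the seminorms. On $[K,\infty)$, $v$ is now a polynomial $P_K$ whose coefficients in powers of $z-K$ tend to zero as $K\to\infty$. Subtract $P_K(z)\omega(z-K)$ from $a_+$, where $\omega$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. The derivative of order $m+1$ of this correction is supported in $[K,K+1]$ and tends uniformly to zero, so its seminorm tends to zero. Correct $a_-$ in the same way at $-K$. Now $v$ vanishes outside $[-K-1,K+1]$, and $\int v^2$ has increased by at most $o(1)$. Fix $K$ large.

Second, multiply all three functions by $\omega_0(z/K')$, where $K'>K+1$ and $\omega_0$ is smooth, one on $[-1,1]$ and zero outside $[-2,2]$. This leaves $v$ unchanged. The functions are polynomials of degree at most $m$ wherever they are altered. Each alteration therefore has a derivative of order $m+1$ that is $O(1/K')$ and supported in $K'\le|z|\le2K'$. Its seminorm is $O\{(K')^{m-s}\}$. Fix $K'$ large.

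Third, let $G(z)=\omega_1(z/K'')/K''$ for a smooth compactly supported density $\omega_1$. Subtract $(\int g)G$ from all three functions, and then $(\int v)G$ from both $a_\pm$. This makes both integrals zero and preserves the jump. Since $[G]_{s,\mathbb R}$ and $\|G\|$ tend to zero as $K''\to\infty$, the lemma follows. ∎

**Proof of Theorem 3.** Here $\lambda$ denotes the value of $f_0$ on $I$, and $d_n^*$ and $h^*$ are computed with this value. Take the functions of Lemma A.5 for a small $\eta$, and put
$$\delta=(1-\epsilon)d_n^*,\qquad h=\{(1+\eta)\delta/L\}^{1/s}.$$
For a large fixed $K$, place points $t_1,\dots,t_H$ at spacing $Kh$ so that they fill $I$ except for margins of width $\sqrt h$. Then $\ln H=\{1+o(1)\}\ell/(2s+1)$. Define
$$f^0(y)=f_0(y)+\delta\sum_{j=1}^Hg\Big(\frac{y-t_j}h\Big),\qquad f^j(y)=f^0(y)+\delta v\Big(\frac{y-t_j}h\Big),$$
and let $\mathcal F_n=\{f^1,\dots,f^H\}$. These functions integrate to one and converge uniformly to $f_0$. The density $f^j$ has jump $\delta$ at $t_j$. Its pieces $g_\pm$ are obtained from $f^0$ by replacing the $j$th copy of $g$ with $a_\pm$.

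To verify $[g_\pm]_{s,[0,1]}\le L$, compare the $m$th derivatives at two points. The bumps have disjoint supports, and there are four cases.

- Neither point lies in a bump. The bound for $f_0$ applies.
- Both points lie in $I$ and only one bump is involved. The Hölder quotient is at most $(1+\eta)\delta h^{-s}=L$.
- The points lie in different bumps. The difference is $O(h^{s-m})$ and the distance is at least $Kh/2$, so a large $K$ suffices.
- One point lies in a bump and the other outside $I$. The distance is at least $\sqrt h/2$, so the quotient is at most $[f_0]_{s,[0,1]}+o(1)<L$.

We now use a truncated second moment argument (cf. Ingster and Suslina, 2003). Let $P_j$ be the law of the sample under $f^j$, and let $\mathcal L_j=dP_j/dP_0$. Under $P_j$, uniformly in $j$, $\ln\mathcal L_j$ has variance $O(\ell)$ and mean
$$\{1+o(1)\}\frac{n\delta^2h\|v\|^2}{2\lambda}=\{1+o(1)\}(1-\epsilon)^{2+1/s}(1+\eta)^{1/s}\frac{\|v\|^2}{A_s}\cdot\frac\ell{2s+1}.$$
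For small $\eta$ this mean is at most $(1-\epsilon)\ln H$. Put $\mathcal L_j^*=\mathcal L_j\mathbf 1\{\mathcal L_j\le H^{1-\epsilon/2}\}$. Chebyshev's inequality gives $E_0\mathcal L_j^*=P_j(\mathcal L_j\le H^{1-\epsilon/2})\to1$ uniformly in $j$. Also $E_0(\mathcal L_j^*)^2\le H^{1-\epsilon/2}$. For $j\ne j'$, disjointness of supports and $\int v=0$ give
$$E_0\mathcal L_j^*\mathcal L_{j'}^*\le E_0\mathcal L_j\mathcal L_{j'}=1.$$

Split $I$ into a fixed number $k$ of equal subintervals $I_1,\dots,I_k$. By these bounds, the average of $\mathcal L_j^*$ over $t_j\in I_i$ tends to one in $L^2(P_0)$. Since $E_0(\mathcal L_j-\mathcal L_j^*)\to0$, the corresponding average of the $P_j$ is within $o(1)$ of $P_0$ in total variation. Hence, uniformly over estimators,
$$\min_{j\ge1}P_j(|\check t-t_j|\le\tau)\le\frac1k\sum_{i=1}^kP_0\{\operatorname{dist}(\check t,I_i)\le\tau\}+o(1)\le\frac{2\tau}{|I|}+\frac2k+o(1).$$
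Let $n\to\infty$ and then $k\to\infty$. ∎

### A.5. Limit distribution and efficiency

**Proof of Theorem 4.** By passing to subsequences, we may assume $g_\pm(t)\to\lambda_\pm$ for the coverage statement as well. Assumption 4 gives $nd^2r\to1$, so $\kappa/r$ is bounded away from zero and infinity.

*Limit distribution.* If $\lambda_-\ne\lambda_+$, the points $n(Y_i-t)$ converge on compact sets to the Poisson process that defines $\Pi$. The first expression in (A.9) shows that $\Lambda(t+\kappa\,\cdot)$ converges weakly to $\ln Z$ on compact intervals, in the Skorokhod sense.

If $\lambda_-=\lambda_+$, then uniformly on $|y-t|\le K\kappa$,
$$\rho(y)=\{1+o(1)\}\frac d\lambda,\qquad\operatorname{sgn}(y-t)(f\rho-\Delta)(y)=-\{1+o(1)\}\frac{d^2}{2\lambda}.$$
By (A.8) and (A.9), uniformly for $|z|\le K$,
$$\Lambda(t+\kappa z)=\frac{\operatorname{sgn}(d)}{\sqrt{n\kappa\lambda}}\int_t^{t+\kappa z}d\nu-\frac{|z|}2+o_p(1).$$
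Here $\kappa\to0$, $n\kappa\to\infty$, and $f/\lambda\to1$ uniformly on the window. The normalized local empirical process therefore converges to $\mathbb B$, and the limit is again $\ln Z$.

In both cases (A.10) controls the tails of the integrals of $e^\Lambda$. The continuous mapping theorem and Theorem 2 give
$$\frac{\hat t-t}\kappa\xrightarrow d\zeta,\qquad\int_{-\infty}^t\hat\pi\xrightarrow dF(0),$$
where $\pi=Z/\int Z$ and $F(v)=\int_{-\infty}^v\pi$.

*Coverage.* We show that $F(0)$ is uniform by the invariance argument of Pitman (1939). Let $\mathbb P_v$ be the limit model with its change point moved to $v$. In the Brownian case, this means that $\ln Z(z)=\mathbb B(z)-|z-v|/2+|v|/2$ under $\mathbb P_v$. In both cases $d\mathbb P_v/d\mathbb P_0=Z(v)$, and the law of $\pi(v+\cdot)$ under $\mathbb P_v$ is that of $\pi$ under $\mathbb P_0$. Since $\pi(v)=Z(v)\pi(0)$, every bounded measurable $\Phi\ge0$ satisfies
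$$\int_0^1\Phi=\int\mathbb E_0[\Phi\{F(v)\}\pi(v)]\,dv=\int\mathbb E_v[\Phi\{F(v)\}\pi(0)]\,dv=\int\mathbb E_0[\Phi\{F(0)\}\pi(-v)]\,dv=\mathbb E_0\Phi\{F(0)\}.$$
Thus $F(0)$ is uniform on $[0,1]$, and $P(t\in CI_\alpha)\to1-\alpha$.

*Risk of $\hat t$.* Fix $K$ and any sequence $u_n$ with $|u_n-t|\le K\kappa$. The normalizing constant of $f_{u_n}$ tends to one, and its jump is $\{1+o(1)\}d$. So $f_{u_n}$ satisfies Assumptions 1–4 with slightly larger $L$ and $M$ and with $\epsilon/2$ in place of $\epsilon$. The limit distribution just proved holds along this sequence. Hence $\mathcal R_{n,K}(\hat t)\to E(\zeta^2\wedge4K^2)$, which increases to $E\zeta^2$.

*Risk of other estimators.* Project $\check t$ onto $[t-K\kappa,t+K\kappa]$. For $u$ in this interval, the scaled squared error of the projection is at most the truncated loss of $\check t$. So $\mathcal R_{n,K}(\check t)$ is at least the scaled quadratic Bayes risk for the uniform prior on the interval. That risk is attained by the posterior mean. Under $u=t+K\kappa v$ with $|v|<1$, the scaled error of the posterior mean converges in distribution to
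$$\zeta_{K,v}=\int_{-K(1+v)}^{K(1-v)}zZ(z)\,dz\Big/\int_{-K(1+v)}^{K(1-v)}Z(z)\,dz.$$
Fatou's lemma bounds the lower limit of the Bayes risk from below by $\frac12\int_{-1}^1E\zeta_{K,v}^2\,dv$. As $K\to\infty$, $\zeta_{K,v}\to\zeta$ almost surely. A second application of Fatou's lemma completes the proof. ∎

**Proof of Corollary 1.** The successive losses in $I_0$ are i.i.d. and independent of their number $n$, and $n/n_X\to P(X\in I_0)>0$ almost surely. Extend each piece of their transformed density as a constant beyond $t$. Assumptions 1–4 then hold for some $s\le1$, with
$$g_\pm(t)=\gamma f_X(t_0^\pm),\qquad\gamma=\{T'(t_0)P(X\in I_0)\}^{-1}.$$
Theorem 1 gives the almost sure rate. By the delta method, $n_X(\hat t_0-t_0)=\gamma n(\hat t-t)+o_p(1)$. Multiplying both Poisson intensities by $\gamma$ divides $\zeta$ by $\gamma$ in distribution, so Theorem 4 gives the stated limit. ∎
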